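\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\renewcommand{\paragraph}[1]{\vspace{.4em}\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reg}[1]{\mathsf{#1}}
\newcommand{\alg}{\texttt{PopTrack}}

\title{\textbf{Tracking a Changing Comparison in Population Protocols:\\ A Threshold at Dwell Time $\sqrt{\log n}$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{comparison} problem of Alistarh, T\"opfer and Uzna\'nski, $n$ anonymous agents interacting at random must decide which of two possibly rare baseline states, $X_0$ or $Y_0$, is more numerous. Their protocol follows counts that an adversary changes over time, provided each setting is held for $\Theta(\log n)$ parallel time. We ask how short this \emph{dwell time} can be if the answer may be reported after a fixed delay.

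We prove that, for an absolute constant $c>0$, every protocol with $s\le n^c$ states needs dwell time $\Omega(\sqrt{\log n}+\log n/\sqrt s)$. The bound holds for any delay and any initial configuration, and assumes neither stationarity nor leaks. It uses inputs whose counts move between $\Theta(\log^2 n)$ and $\Theta(n^{1/4})$.

We then give a protocol with $\log^{O(1)}n$ states, dwell time $O(\sqrt{\log n})$ and delay $O(\log n)$. It uses probabilistic transitions that depend on $n$. For every input fixed in advance and every initial configuration, a random agent errs with arbitrarily small constant probability after a polylogarithmic warm-up. Thus the number of states needed for dynamic comparison jumps from polylogarithmic to at least polynomial at dwell time $\Theta(\sqrt{\log n})$.
\end{abstract}

\section{Introduction}

A population protocol~\cite{AADFP06} describes many identical agents, each with little memory, that change state when they meet in random pairs. One use of the model is to describe a molecular sensor, in which a few catalytic molecules carry a signal and the rest of the solution has to make it visible. In \emph{detection}~\cite{ADK17,DK18}, the signal is the presence of a catalyst. In \emph{comparison}, introduced by Alistarh, T\"opfer and Uzna\'nski~\cite{ATU21}, there are two catalysts $X_0$ and $Y_0$, and the signal is which of them has the larger count.

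The \texttt{PopComp} protocol of~\cite{ATU21} compares counts as small as $\Theta(\log n)$ using $O(\log n)$ states. It also solves a dynamic version of the problem. An adversary may change the two counts, and the output follows whenever they stay put for a sufficiently large multiple of $\log n$ time.

\paragraph{The Tracking Problem.}
This logarithm plays two roles. It is the time the answer takes to reach the population, and it is the time for which the adversary must hold the input. The first cannot be reduced, because influence spreads at most exponentially fast. That argument says nothing about the second. A protocol could amplify many successive inputs at once and report them in order, each after the same delay. We call this task \emph{tracking}, and we call the time for which an input must be held its \emph{dwell time}.

\paragraph{Problem Motivation.}
The dwell time is the temporal resolution of the sensor: it is the length of the shortest event that is guaranteed to be reported. Lack of data does not limit it, since $\log^2 n$ baseline molecules take part in enough interactions in one time unit to reveal their majority with high probability. Any limit must therefore come from the way a population stores and amplifies what it has seen.

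\paragraph{Contribution.}
We determine the optimal dwell time, up to a constant factor, for all state budgets from a fixed power of $\log n$ to a small power of $n$.
\begin{itemize}
\item Every protocol with $s\le n^c$ states and error at most $1/3$ has dwell time $\Omega(\sqrt{\log n}+\log n/\sqrt s)$ (Theorem~\ref{th:lower}). It may use a leader, any initialization, any transition probabilities and any delay. The hard inputs satisfy the promise of~\cite{ATU21}: the counts are at least $\ln^2 n$ and differ by a factor of two. Their total varies over a polynomial range.
\item For every constant $\varepsilon>0$, a protocol with $\log^{O(1)}n$ states has error $\varepsilon$, dwell time $O(\sqrt{\log n})$ and delay $O(\log n)$ on inputs fixed in advance (Theorem~\ref{th:upper}). It works from any configuration after time $O(\log^8 n)$, even with a single baseline molecule. Its transition probabilities depend on $n$.
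\end{itemize}
So the dwell time of \texttt{PopComp} can be improved quadratically with $O(\log\log n)$ bits per agent, and no further with $o(\log n)$ bits. Reaching the optimum requires $\Omega(\log n)$ states, and with constantly many states the logarithmic dwell time is necessary. Our protocol does not supersede \texttt{PopComp}: its error is constant, its warm-up is longer, and we do not claim that it tolerates leaks.

\paragraph{Analysis.}
The lower bound shows that a strong input erases a weak one that precedes it. During a period of length $\tau$, a few baseline molecules set off short chains of reactions. No state can lose more than a factor $e^{O(\tau)}$ of its count in this time, so the partners used by these chains are still available afterwards. A strong input then \emph{replays} the chains, losing a factor $e^{O(\tau)}$ per step. The chains have length $O(\tau)$, so the total loss is $e^{O(\tau^2)}$. If $\tau^2\ll\log n$, every reaction caused by the weak input now fires at a polynomial rate, and its earlier firings are lost in the fluctuations.

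To escape this, a protocol needs a chain through $\Omega(\log n/\tau)$ sparsely populated states. A strong input in the same period would fill those states for the next $\Omega(\log n/\tau)$ periods. This gives the bound $s=\Omega((\log n/\tau)^2)$.

The algorithm uses such chains to certify when a sample was taken. Its main difficulty is that $\Theta(\sqrt{\log n})$ inputs of very different strengths are being amplified at once, while an agent can carry only a constant number of them. We let them compete for space. When space runs out, a snapshot at a random moment picks one input, which is recorded and then removed from the competition.

\paragraph{Related Work.}
Berenbrink, Biermeier, Hahn and Kaaser~\cite{BBHK22} solve dynamic comparison, under the name adaptive majority, by repeating a majority computation under a phase clock with $O(\log n)$ states. G\k{a}sieniec, Grodzicki and Stachowiak~\cite{GGS26} reduce this to $O(\log\log n)$ states. They prove a matching bound for protocols that recover from arbitrary configurations and output unanimously, and they bound the rate of input changes under which the current majority can be followed. Both protocols use phases of length $\Theta(\log n)$. Dudek and Kosowski~\cite{DK18} solve detection with constantly many states in time $O(\log^2 n)$. Their lower bound, which gives $(\log\log n)^{\Omega(1)}$ states for polylogarithmic time as stated in~\cite{ATU21}, concerns protocols whose counts become stationary. Amir, Aspnes and Lazarsfeld~\cite{AAL20} prove time lower bounds for catalytic inputs with small margins by counting samples. We know of no earlier protocol with sublogarithmic dwell time for rare inputs, and of no earlier dwell time lower bound for arbitrary delay and a constant ratio between the counts.

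Several of our tools have precedents. The replay step is a quantitative relative of Doty's density argument~\cite{Dot14}. Hiding a small perturbation in the noise of frequent reactions is also the idea behind the coupling in~\cite{DK18}. The algorithm uses epidemics started by a leader~\cite{AAE08}, repeated tests in the spirit of kinetic proofreading~\cite{Hop74}, the Boyer--Moore vote~\cite{BM91}, and the level counters of~\cite{ADK17,ATU21}.

\section{System Model and Problem Statement}

\paragraph{Population Protocols.}
There are $n$ \emph{workers}, with states from a set $Q$ of size $s$. Each state has an output, $X$ or $Y$. At time $t$ there are also $x(t)$ \emph{baseline molecules} of type $X_0$ and $y(t)$ of type $Y_0$, which interactions do not change. The \emph{input} $(x,y)$ is piecewise constant, is fixed in advance, and satisfies $x+y\le n$.

We use the continuous-time form of the uniform scheduler, so time is parallel time up to a constant factor. Every ordered pair of distinct workers interacts at rate $1/n$, as does every pair consisting of a baseline molecule and a worker. A given worker therefore interacts at rate at most $3$. The new states of the participating workers are drawn from a distribution determined by the participants' states. The protocol may depend on $n$ in any way. Throughout, $L=\ln n$ and $n$ is sufficiently large.

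\paragraph{Reactions.}
Let $Z_a(t)$ be the count of state $a$, with $Z_{X_0}=x$ and $Z_{Y_0}=y$. A \emph{reaction} $\rho$ is an ordered pair $(a,b)$ of interacting states together with one outcome, which has probability $p_\rho$. Outcomes that change nothing are included. The \emph{products} of $\rho$ are the resulting worker states. The reaction has rate
\[
f_\rho(Z)=p_\rho Z_a(Z_b-\mathbf 1_{a=b})/n
\]
and adds to $Z$ a vector $\nu_\rho$ with $\|\nu_\rho\|_1\le4$. Two configurations with the same input can be labelled so that only $\|Z-Z'\|_1/2$ workers differ. Hence
\begin{equation}\label{eq:lip}
\sum_\rho|f_\rho(Z)-f_\rho(Z')|\le3\|Z-Z'\|_1 .
\end{equation}

\paragraph{The Tracking Problem.}
As in~\cite{ATU21}, the answer is read by sampling one agent.

\begin{definition}
A protocol, with a given initial configuration, \emph{tracks with dwell time $\tau$ and error $\varepsilon$} if there are a \emph{delay} $D\ge0$ and a \emph{warm-up} $t_0\ge\tau$ such that the following holds for every input and every $t\ge t_0$. If $x\ge\max(2y,1)$ throughout $[t-\tau,t)$, then a uniformly random worker outputs $X$ at time $t+D$ with probability at least $1-\varepsilon$. The symmetric condition is required for $Y$.
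\end{definition}

For $D=0$ the dwell time is the usual time to adapt to a new input. A protocol that tracks with dwell time $\tau$ also tracks with every larger dwell time.

\section{The Lower Bound}

\begin{theorem}\label{th:lower}
There is a constant $c>0$ such that, for all large $n$, every protocol with $s\le n^c$ states that tracks with error $1/3$ has dwell time greater than
\[
c\,\max\Big\{\sqrt{\ln n},\ \frac{\ln n}{\sqrt s}\Big\}.
\]
This holds even if correctness is required only on inputs whose two counts always lie in $[\ln^2n,\,4n^{1/4}]$ and differ by a factor of two.
\end{theorem}

\paragraph{Notation.}
We take $c$ sufficiently small and suppose, for a contradiction, that the protocol tracks with dwell time $\tau=c\max\{\sqrt L,L/\sqrt s\}$. Put
\[
K=e^{30\tau},\qquad h=K^{-3},\qquad m=\lceil L^2\rceil,\qquad M=\lfloor n^{1/4}\rfloor .
\]
Then $K\le n^{30c}$, and $K$ exceeds every fixed power of $L$. Divide the time after $t_0$ into \emph{slots} of length $\tau$. The \emph{loud} input is $(4M,2M)$. The two \emph{quiet} inputs are $(2m,m)$ and $(m,2m)$. Our inputs are loud at all times, except in at most one quiet slot.

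\subsection{Counts, Cones and Erasure}

The first lemma says that counts cannot fall quickly, and that a state which is produced often is populous. Let $g_a(t)$ be the total rate of reactions with $a$ among their products, and let $P_a(u,v)$ be the number of these that fire during $(u,v]$. The proof is in the Appendix.

\begin{lemma}\label{lem:counts}
Fix an input and a time interval of length $L$, with any starting configuration. With probability $1-o(1)$, for all $a\in Q$ and all $u\le v\le u+1/24$ in the interval,
\begin{align}
Z_a(v)&\ge \tfrac12 Z_a(u)-2L^2,\label{eq:half}\\
Z_a(v)&\ge \tfrac12P_a(u,v)-2L^2\ \ge\ \tfrac14\int_u^v g_a(t)\,dt-3L^2.\label{eq:prod}
\end{align}
\end{lemma}

By~\eqref{eq:half}, a count of at least $L^3$ loses at most a factor $3$ in time $1/24$. Iterating, for all $u\le v$ in the interval,
\begin{equation}\label{eq:persist}
Z_a(v)\ge\tfrac13e^{-27(v-u)}Z_a(u)\quad\text{whenever the right side is at least }L^3 .
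\end{equation}
For $v-u\le\tau+1$, the factor in~\eqref{eq:persist} is at least $2/K$.

We attach to each scheduled interaction an independent random mark that determines its outcome. Fix a slot. A worker becomes \emph{touched} when, during this slot, it meets a baseline molecule or a touched worker. The \emph{cone} consists of the interactions of the slot that involve a baseline molecule or a touched worker. It depends only on the schedule. A \emph{collision} is a cone interaction in which no untouched worker takes part. In every other cone interaction, we call the untouched worker the \emph{partner} and the other participant the \emph{carrier}.

\begin{lemma}\label{lem:cone}
In a slot with $\mu\le6M$ baseline molecules, with probability $1-o(1/L)$ the cone has at most $\mu e^{3\tau}$ interactions and no collision. In particular, in a quiet slot it has at most $K$ interactions and touches at most $K$ workers.
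\end{lemma}
\begin{proof}
With $N$ touched workers, cone interactions occur at rate at most $\mu+2N$, and each touches at most one new worker. The expected size of the cone is therefore at most $\mu e^{2\tau}$, and Markov's inequality gives the size bound. While that bound holds, collisions occur at rate at most $2\mu^2e^{6\tau}/n\le n^{-1/3}$.
\end{proof}

The next lemma removes a discrepancy that is made of fast reactions.

\begin{lemma}\label{lem:erase}
Suppose that $Z-Z'$ is a sum of at most $2K$ terms $\pm\nu_\rho$, where each of these reactions has rate at least $K^9/2$ in both $Z$ and $Z'$. Under a common constant input, the count processes started at $Z$ and $Z'$ can be coupled to coincide within time $1/24$ with probability $1-o(1)$.
\end{lemma}
\begin{proof}
The rate of a reaction is at most the count of either reactant. By Lemma~\ref{lem:counts}, with probability $1-o(1)$ the reactions in the sum keep rate at least $K^8$ for time $1/24$, in each copy.

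We cancel the terms one at a time. In the stage for $\pm\nu_\rho$, each copy fires $\rho$ at the rings of its own independent Poisson clock of rate $K^8$. The remaining rate $f_\rho-K^8$, and the rate of every other reaction, is coupled maximally: the reaction fires in both copies at the smaller of its two rates, and in one copy alone at the excess rate. We call the latter event a \emph{mismatch}. Without mismatches, the coefficient of the current term performs a simple random walk from $\pm1$. The stage ends when it reaches $0$.

We abort, and continue the copies independently, if a mismatch occurs, a stage exceeds $K^3$ steps, a required rate drops below $K^8$, or time $1/24$ runs out. Each copy has the correct law. A stage exceeds $K^3$ steps with probability $O(K^{-3/2})$, which sums to $o(1)$. The expected time until we finish or abort is $O(K\cdot K^3/K^8)=O(K^{-4})$. Until then $\|Z-Z'\|_1=O(K^3)$, so by~\eqref{eq:lip} a mismatch has probability $O(1/K)$.
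\end{proof}

\subsection{The Replay Lemma}

\begin{lemma}\label{lem:replay}
There is a slot, ending at some time $t_1$, with the following property. If either quiet input is used in this slot, then with probability at least $0.98$ every reaction fired in its cone has rate at least $K^9$ at time $t_2=t_1+K^{-2}$.
\end{lemma}

For few states we find a slot in which the chains of reactions have shortcuts. For many states we use the fact that the chains are short.

\begin{proof}[Proof for $s\le L$]
Here $\tau=cL/\sqrt s$. Let $J=\lfloor L/(1000\tau)\rfloor\ge\sqrt s/(2000c)$ and $d=100s/J$. Then $d\le L$ and $K^d=n^{O(c^2)}$, with an absolute implied constant.

\emph{Choosing the slot.} Consider the execution in which all slots are loud. For $j\le J$, let $\omega_j$ consist of the workers' states at the start of slot $j$ and the marked worker--worker interactions during it. Call a state \emph{likely} in slot $j$ if, for at least one quiet input substituted in that slot, it is a product of the cone with probability at least $1/K$ given $\omega_j$. Let $R_j$ be the set of likely states. Let $H_j$ be the set of worker states with count at least $n^{1/5}$ at the start of slot $j$. Both sets are functions of $\omega_j$. We claim that, with probability $1-o(1)$,
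\begin{equation}\label{eq:fill}
R_j\subseteq H_{j'}\qquad\text{for all }j<j'\le J.
\end{equation}

Fix $\omega_j$, a state $a\in R_j$, and a quiet input that makes it likely. The loud input contains $\lfloor M/m\rfloor$ disjoint copies of this quiet input. Given $\omega_j$, the executions of the slot with just one copy present are independent. By a Chernoff bound, at least $M/(3mK)$ of them produce $a$ in their cone, except with probability $n^{-\omega(1)}$.

Suppose the loud cone has no collision. Then the cones of the copies are disjoint. Each also fires the same reactions as it does alone, since every partner is untouched and so has the same state in both executions. Thus $a$ is produced at least $M/(3mK)$ times in the loud slot. Split the slot into $\lceil24\tau\rceil$ equal parts. By~\eqref{eq:prod}, $Z_a\ge M/K^2$ at the end of one of them. Since $J\tau\le L/1000$, inequality~\eqref{eq:persist} keeps $Z_a$ above $MK^{-2}n^{-0.027}/3\ge n^{1/5}$ through slot $J$. Lemma~\ref{lem:cone} and a union bound give~\eqref{eq:fill}.

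Under~\eqref{eq:fill} the sets $R_j\setminus H_j$ are disjoint, so at most $J/100$ of them have more than $d$ elements. Hence there is a fixed $j$ with
\[
\Pr\big[|R_j\setminus H_j|>d\big]\le0.01+o(1).
\]
We make this slot quiet, which does not change the law of $\omega_j$.

\emph{Replaying the cone.} With probability $1-o(1)$, Lemmas~\ref{lem:counts} and~\ref{lem:cone} apply and the quiet cone has three further properties.
\begin{enumerate}
\item All its products lie in $R_j$. This fails with probability at most $s/K$.
\item All its reactions have $p_\rho\ge K^{-2}$. Among the first $K$ cone interactions, this fails with probability at most $K\cdot s^2K^{-2}$.
\item Every partner is in a state whose count is then at least $n/K^2$. While at most $K$ workers are touched, violations occur at rate at most $3K\cdot sK^{-2}$.
\end{enumerate}
By~\eqref{eq:persist}, every partner state has count at least $2n/K^3$ throughout $[t_1,t_2]$. During this interval, therefore, each cone reaction has rate at least $K^{-5}$ times the count of its carrier state.

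For each cone interaction, draw an arc from the carrier's state to each product. Every carrier state is reachable from $\{X_0,Y_0\}$. Take a shortest path to it from $H_j\cup\{X_0,Y_0\}$. The vertices after the first are distinct elements of $R_j\setminus H_j$, so the path has length at most $d$ when $|R_j\setminus H_j|\le d$.

We show by induction that a state at distance $i\le d$ has count at least $n^{1/5}K^{-1-9i}$ throughout $[t_1+ih,t_2]$. For $i=0$ this follows from~\eqref{eq:persist}, or from the input being loud again. For the step, apply~\eqref{eq:prod} on $[t-h,t]$. It gives a count at time $t$ of at least
\[
\tfrac14hK^{-5}\,n^{1/5}K^{-1-9i}-3L^2\ \ge\ n^{1/5}K^{-1-9(i+1)} .
\]
Since $dh\le K^{-2}$, every cone reaction has rate at least $n^{1/5}K^{-6-9d}\ge K^9$ at time $t_2$.
\end{proof}

\begin{proof}[Proof for $L<s\le n^c$]
Here $\tau=c\sqrt L$ and $K=n^{o(1)}$. We use the first slot and condition on the configuration at its start. We cannot afford a factor $s$ at each step of a chain, so we compare all chains together.

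\emph{The partners.} We use the usual fluid approximation~\cite{Kur70}. Let $z$ solve $\dot z=F(z):=\sum_\rho p_\rho z_az_b\nu_\rho$, starting from $Z/n$, where the sum is over worker--worker reactions and $a,b$ are the reactants of $\rho$. On the simplex, $F$ is Lipschitz in $\ell_1$ with an absolute constant. The drift of $Z/n$ is $F(Z/n)$, up to an $\ell_1$ error $O(m/n)$. By Doob's inequality in $\ell_2$, the maximal $\ell_1$ norm of its martingale part has expectation $O(\sqrt{s\tau/n})$. Gronwall's inequality multiplies these errors by $e^{O(\tau)}=n^{o(1)}$. So with probability $1-o(1)$,
\begin{equation}\label{eq:fluid}
\|Z(t)/n-z(t)\|_1\le n^{-1/3}\quad\text{throughout the slot.}
\end{equation}

Call $b\in Q$ \emph{common} if $z_b(t_1)\ge n^{-1/4}$. Put $\bar z_b=z_b(t_1)$ for common $b$, and $\bar z_b=0$ otherwise. Since $\dot z_b\ge-2z_b$, we have $z_b(t)\le e^{2\tau}z_b(t_1)$ in the slot. For common $b$, \eqref{eq:fluid} and~\eqref{eq:half} give
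\begin{equation}\label{eq:env}
Z_b/n\le2e^{2\tau}\bar z_b\ \text{ in the slot},\qquad (Z_b-1)/n\ge\bar z_b/4\ \text{ on }[t_1,t_2].
\end{equation}
During the slot, the other states hold at most a fraction $se^{2\tau}n^{-1/4}+n^{-1/3}\le n^{-1/5}$ of the workers. Hence all partners are common with probability $1-o(1)$.

An \emph{oriented reaction} is a reaction with one reactant $a$ designated as carrier and the other, a worker state $b$, as partner. There are at most $4s^4$ of them. Give each the weight $\pi_\rho=p_\rho\bar z_b\le1$. Define a matrix indexed by $Q\cup\{X_0,Y_0\}$ by
\[
A(a,a')=\sum_{\rho\text{ with carrier }a}\pi_\rho\cdot(\text{number of products of $\rho$ equal to }a').
\]
Its row sums are at most $4$. Let $v_0$ be the indicator row vector of $\{X_0,Y_0\}$, and let $v_i=v_0A^i$.

\emph{The quiet cone.} Baseline molecules have depth $0$. An interaction whose carrier has depth $i$ assigns depth $i+1$ to its workers. We stop counting at the first collision, the first partner that is not common, or the first violation of~\eqref{eq:fluid}.

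A worker meets other workers at rate at most $2$, and each meeting makes two assignments. So the expected number of assignments of depth $i$ is at most $3m(4\tau)^i/i!$. For $d=\lceil30\tau\rceil$ this is at most $3me^{-d}=o(1)$ at $i=d$. We may thus assume that all depths are below $d$. Again $K^d=n^{O(c^2)}$.

By~\eqref{eq:env}, a carrier in state $a$ fires a given oriented reaction $\rho$ with that carrier at rate at most $2e^{2\tau}\pi_\rho$, for at most $\tau$ time. Both $2\tau e^{2\tau}$ and $2m$ are at most $K$. By induction on $i$, the expected number of assignments of depth $i$ with state $a$ is at most $K^{i+1}v_i(a)$. The expected number of firings of $\rho$ by carriers of depth $i$ is at most $K^{i+2}v_i(a)\pi_\rho$. Since $4s^4dK^{d+1}n^{-1/20}=o(1)$, with probability $1-o(1)$ every oriented reaction fired in the cone satisfies
\begin{equation}\label{eq:weight}
v_i(a)\pi_\rho\ge n^{-1/20}\quad\text{for some }i<d,
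\end{equation}
where $a$ is its carrier state.

\emph{The replay.} On $[t_1,t_2]$, an oriented reaction with carrier $a$ has rate at least $Z_a\pi_\rho/4$. A reaction has at most two orientations and two products, so $g_{a'}\ge(ZA)_{a'}/16$. We claim that for $i\le d$, coordinatewise,
\[
Z(t)\ge MK^{-4i}v_i-E_i\quad\text{on }[t_1+ih,t_2],\qquad\text{where }E_i\ge0,\ \ \|E_i\|_1\le6sL^2 .
\]
For $i=0$ this holds with $E_0=0$, because the input is loud. For the step, apply~\eqref{eq:prod} on $[t-h,t]$ and use $h/64\ge K^{-4}$. We may take $E_{i+1}=(h/64)E_iA+3L^2\mathbf 1_Q$, whose norm is at most $\|E_i\|_1/2+3sL^2$.

By~\eqref{eq:weight}, every cone reaction then has rate at least $\frac14(MK^{-4d}n^{-1/20}-6sL^2)\ge K^9$ at time $t_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

Take the slot of Lemma~\ref{lem:replay}. Both quiet inputs have $3m$ molecules, so we can run them with the same marked schedule. The two executions $Z,Z'$ have the same cone, and the other interactions of the slot fire the same reactions in both. Therefore
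\[
Z(t_1)-Z'(t_1)=\sum_{e\in\text{cone}}\big(\nu_{\rho(e)}-\nu_{\rho'(e)}\big),
\]
where $\rho(e)$ and $\rho'(e)$ are the reactions that $e$ fires in the two executions.

With probability $1-o(1)$, the cone has at most $K$ interactions and no touched worker interacts during $[t_1,t_2]$, an interval of length $K^{-2}$. The identity then still holds at $t_2$. With probability at least $0.96$, each reaction in it has rate at least $K^9$ at $t_2$ in the execution that fired it. By~\eqref{eq:lip} it has rate at least $K^9-24K\ge K^9/2$ in the other. From $t_2$ on we use the coupling of Lemma~\ref{lem:erase}. With probability at least $0.95$, the two count vectors agree at all times from $t_1+1$ on.

Tracking requires the probabilities of output $X$ at time $t_1+D$ to differ by at least $1/3$. The coupling rules this out for $D\ge1$. For $D<1$, keep the common schedule instead. The expected number of workers whose states differ is then at most $3me^{2(\tau+D)}=o(n)$, which rules it out as well.\qed

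\medskip
The last estimate also shows that $\tau+D\ge(\frac12-o(1))\ln n$ for every protocol. A sublogarithmic dwell time thus forces a logarithmic delay.

\section{The \alg{} Algorithm}

We first describe a baseline algorithm that starts with one leader. Section~\ref{sec:self} removes the leader and the initialization.

\paragraph{Parameters.}
Given $\varepsilon$, choose an odd $w$ such that the majority of $w$ independent bits, each correct with probability at least $2/3$, is wrong with probability at most $\varepsilon/4$. Then choose a small constant $\eta\le1/100$, a large integer $q$, and a large constant $B$, in this order. Put
\[
\theta=\lceil B\sqrt L\rceil,\qquad k=\lceil100L/\theta\rceil,\qquad\delta=e^{-\theta/40}.
\]
Both $\theta$ and $k$ are $\Theta(\sqrt L)$, and $k/\theta$ can be made as small as we like by increasing $B$.

Each worker--worker interaction is assigned at random to one of constantly many channels. Only the second worker changes state, and we say that it \emph{reads} the first. We rescale time by a constant factor so that each worker reads a uniformly random other worker at rate $1$ on each channel. It then meets each baseline molecule at rate at least $1/n$. One channel carries the \emph{clock} and one the \emph{data}. The others, thinned by coin flips, serve as private Poisson timers.

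\paragraph{The Clock.}
The leader starts with clock value $0$, and the other workers start with $-\infty$ and are idle until it changes. On a clock read, a worker takes the larger of the two values. Its \emph{round} is the integer part of its value. The leader begins the next round after $\theta$ ticks of a timer of rate $1$. Rounds $6j,\dots,6j+5$ form \emph{cycle} $j$.

In the third round $r$ of each cycle, the leader also runs a second timer, for $q$ ticks of rate $2q/\theta$. If this timer expires within the round, the leader raises its value to $r+\frac12$. We call this value the \emph{signal}.

\paragraph{Algorithm Description.}
A \emph{token} consists of a \emph{lane}, which is the cycle in which its sample was taken, and a \emph{color}, $X$ or $Y$. A worker has six registers, $\reg{tok}$, $\reg{best}$, $\reg{snap}$, $\reg{flag}$, $\reg{arch}$ and $\reg{out}$. Each holds a token or is empty, and all start empty. All but $\reg{tok}$ and $\reg{arch}$ are emptied at the start of each cycle. A worker that skips a round empties all six.

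Data is copied only between workers in the same round. A worker \emph{passes a test} when, within one round, it makes $k$ consecutive data reads of workers that are in this round and satisfy the test's condition, if there is one. The six rounds of cycle $j$ are as follows.
\begin{enumerate}
\item \textbf{Sample} (only if $10$ divides $j$). On entry, with probability $\eta/k$, the worker empties $\reg{tok}$ and volunteers. A volunteer first passes a test, then waits to meet a baseline molecule and notes its color, and then passes a second test. If it finishes within the round, it stores lane $j$ and this color in $\reg{tok}$.
\item \textbf{Grow.} A worker with empty $\reg{tok}$ copies the $\reg{tok}$ it reads.
\item \textbf{Select.} On entry, $\reg{best}:=\reg{tok}$. A worker copies the $\reg{best}$ it reads if that has a larger lane, where empty counts as smallest. On receiving the signal, it sets $\reg{snap}:=\reg{best}$.
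\item \textbf{Vote.} The worker runs the Boyer--Moore vote on the first $3\theta$ values of $\reg{snap}$ that it reads, or on all of them if there are fewer. It compares lanes only and keeps the candidate in $\reg{flag}$. This needs one counter. If one lane has a strict majority of these values, $\reg{flag}$ ends as a token of that lane~\cite{BM91}.
\item \textbf{Purge.} On entry, with probability $1/k$, $\reg{arch}:=\reg{flag}$. A worker whose $\reg{tok}$ has lane $i$ takes a test with the condition ``$\reg{flag}$ does not have lane $i$''. It empties $\reg{tok}$ on leaving unless it has passed.
\item \textbf{Deliver.} On entry, $\reg{out}:=\reg{arch}$ if that has lane $j-k$. A worker with empty $\reg{out}$ copies the $\reg{out}$ it reads. On leaving, it records the color of $\reg{out}$, if there is one, and deletes all its tokens of lane $j-k$.
\end{enumerate}
A worker outputs the majority of the last $w$ colors it has recorded, with missing entries counted as $X$.

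\paragraph{Guarantees.}
With the extension of Section~\ref{sec:self}, we obtain the following.

\begin{theorem}\label{th:upper}
For every constant $\varepsilon>0$ and all large $n$, there is a protocol with $\log^{O(1)}n$ states, using probabilistic transitions that depend on $n$, that tracks from every initial configuration with error $\varepsilon$, dwell time $O(\sqrt{\log n})$, delay $O(\log n)$ and warm-up $O(\log^8n)$.
\end{theorem}

\section{Analysis of the Baseline Algorithm}

The goal of this section is the following statement.

\begin{proposition}\label{prop:base}
The baseline algorithm can be implemented with $\log^{O(1)}n$ states. For $L^2\le t\le L^8$, it meets the tracking requirement with $\tau=(60w+16)\theta$, $D=(6k-3)\theta$ and error at most $\varepsilon/2$.
\end{proposition}

\subsection{Rounds and Tests}

A \emph{flood} starts with one worker at a given time, and a worker joins it by making a clock read of a member. The following estimate is standard (cf.~\cite{Jan99}), and the Appendix gives a proof.

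\begin{lemma}\label{lem:flood}
The time $H$ that a flood takes to reach a given other worker satisfies $\Pr[|H-L|>u]=O(e^{-u/2})$.
\end{lemma}

A union bound over workers and integer starting times shows that, with probability $1-o(1)$, every flood started before time $L^9$ reaches everyone within time $20L$. Since $k\theta\ge100L$, with the same probability the leader begins at most $k$ rounds in any such period. All finite clock values are then within $k+1$ of each other. We may therefore store clocks modulo $60k$ and still analyze them as unbounded numbers.

A worker in cycle $j$ holds only lanes in $[j-k,j]$, which it stores as offsets. Its state thus consists of constantly many fields of size $O(\theta)$, as required.

Fix $t$ and put $t^*=t-3\theta$. Let $T_r$ be $L$ plus the time at which the leader begins round $r$. Let $r_0$ be the first round with $T_{r_0}>t^*-k\theta$. The \emph{window} consists of the $8k$ rounds starting with $r_0$. A worker is \emph{punctual} if it enters each round $r\in[r_0,r_0+8k]$ within $\theta/10$ of $T_r$. We call the clock \emph{regular} if
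\begin{itemize}
\item $0.9\theta\le T_{r+1}-T_r\le1.1\theta$ for all $r$ in the window;
\item $|T_{r_0+i}-t^*-(i-k)\theta|\le3\theta$ for $0\le i\le8k$;
\item all but $\delta n$ workers are punctual.
\end{itemize}
In that case every punctual worker is in round $r$ throughout its \emph{core} $[T_r+0.1\theta,\,T_r+0.8\theta]$.

\begin{lemma}\label{lem:clock}
The clock is regular with probability at least $1-2\eta$.
\end{lemma}
\begin{proof}
The round lengths from $r_0$ on are independent sums of $\theta$ unit exponentials. The overshoot $T_{r_0}-(t^*-k\theta)$ is dominated by one such sum. Chernoff bounds give the first condition, and an overshoot of at most $2\theta$, with probability $1-o(1)$. By Kolmogorov's inequality, all partial sums of the lengths are within $\theta$ of their means except with probability $8k/\theta\le\eta$. This gives the second condition.

The workers with clock at least $r$ form the flood started by the leader at time $T_r-L$, and this time is independent of the clock channel. By Lemma~\ref{lem:flood}, the expected number of workers that miss some deadline is $1+O(nke^{-\theta/20})=o(\delta n)$. Markov's inequality gives the third condition.
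\end{proof}

\begin{lemma}\label{lem:test}
With probability $1-o(1)$, every test passed before time $L^9$ includes a read made at a moment when more than $2\delta n$ workers were in the reader's round and satisfied the test's condition.
\end{lemma}
\begin{proof}
Call a read \emph{lucky} if it counts towards a test although at most $2\delta n$ workers would have counted. Given the past, a read is lucky with probability at most $3\delta$. So $k$ given consecutive reads of a worker are all lucky with probability at most $(3\delta)^k\le n^{-2}$. The expected number of reads at which such a run could start is $nL^9$.
\end{proof}

Suppose the clock is regular and the conclusion of Lemma~\ref{lem:test} holds. Each of a volunteer's two tests then includes a moment when some punctual worker is in its round. Hence, for a sample round $6j$ in the window,
\begin{equation}\label{eq:fresh}
\text{every token of lane $j$ stems from a sample taken in }[T_{6j}-0.1\theta,\ T_{6j+1}+0.1\theta].
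\end{equation}
This holds however strong the input is at other times.

\subsection{Making Room}

A cycle in the window is \emph{crowded} if at least $n/4$ punctual workers have a nonempty $\reg{tok}$ at the end of the core of its grow round. It is \emph{decisive} if at least $(1-2\delta)n$ punctual workers enter its purge round with flags of one common lane.

\begin{lemma}\label{lem:select}
For each cycle in the window, the probability that the clock is regular and the cycle is crowded but not decisive is at most $4\eta$.
\end{lemma}
\begin{proof}
Let $j$ be the cycle, $r$ its select round, and $S$ the duration of the leader's second timer. Then $S$ has mean $\theta/2$ and density at most $2q/\theta$. For large $q$, it lies in $[\theta/3,2\theta/3]$ except with probability $\eta$. Let
\[
W=[T_r+S-\beta,\ T_r+S+\beta],
\]
where $\beta$ is a constant depending on $\eta$. By Lemma~\ref{lem:flood} and Markov's inequality, we can choose $\beta$ so that, except with probability $\eta$, all but $\eta n$ workers join the flood of the signal during $W$. For $S$ in the range above, $W$ lies in the core.

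During the core, let $U_i$ be the number of punctual workers whose $\reg{best}$ has lane at least $i$. It is nondecreasing. Let $I_i$ be the time interval on which $\eta n<U_i\le(1-\eta)n$. Under a regular clock, $U_i$ increases at rate at least $\eta^2n/2$ on $I_i$, so the expected length of $I_i$ is at most $2/\eta^2$.

The signal affects only $\reg{snap}$ and later rounds, and no data moves from a later round to an earlier one. So regularity and the intervals $I_i$ are independent of $S$. The probability that the clock is regular and $W$ meets some $I_i$ is therefore at most
\[
(k+1)\Big(\frac2{\eta^2}+2\beta\Big)\frac{2q}\theta\ \le\ \eta
\]
for large $B$.

Suppose none of these three failures occurs and the cycle is crowded. Each $U_i$ is either at most $\eta n$ throughout $W$ or above $(1-\eta)n$ throughout $W$. Since $U_{j-k}\ge n/4$ and $U_{j+1}=0$, some $i$ has $U_i>(1-\eta)n$ and $U_{i+1}\le\eta n$ throughout $W$. Hence a set $G$ of at least $(1-3\eta)n$ punctual workers stores lane $i$ in $\reg{snap}$.

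A punctual worker enters the vote round after $W$ and stays for at most $1.3\theta$ time. Its reads of $G$ in the core are Poisson with mean at least $0.6\theta$. Its reads outside $G$ during the whole stay are Poisson with mean at most $0.1\theta$. By Chernoff bounds, the first number exceeds $0.3\theta$, the second is below $0.3\theta$, and the worker makes at most $3\theta$ reads in all, except with probability $O(e^{-0.07\theta})=o(\delta)$. In that case its flag has lane $i$. By Markov's inequality, the cycle is decisive with probability $1-o(1)$.
\end{proof}

\begin{lemma}\label{lem:room}
With probability at least $1-35\eta$, the clock is regular, the conclusion of Lemma~\ref{lem:test} holds, and among any $k$ consecutive cycles in the window at least $k/2$ are not crowded.
\end{lemma}
\begin{proof}
The window contains at most $2k$ cycles. By Lemmas~\ref{lem:clock}--\ref{lem:select} and Markov's inequality, with the stated probability the first two properties hold and at most $k/4$ cycles are crowded but not decisive.

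Consider a decisive cycle with common lane $i$. At no moment are more than $2\delta n$ workers in its purge round without a flag of lane $i$. By Lemma~\ref{lem:test}, no worker with lane $i$ in $\reg{tok}$ passes the test. Workers that skip the round lose their tokens too. So lane $i$ appears in no $\reg{tok}$ of a later round. Flags are copied from $\reg{tok}$ registers of the same cycle, so different decisive cycles have different lanes.

The lanes present in $k$ consecutive cycles are multiples of $10$ in a range of $2k$ integers. At most $k/5+1$ of these cycles are therefore decisive, and at most $k/5+1+k/4\le k/2$ are crowded.
\end{proof}

\subsection{Delivering a Sample}

\begin{lemma}\label{lem:deliver}
Condition on the whole history of the clock, and suppose it is regular. Let $j$ be a multiple of $10$ such that cycles $j,\dots,j+k$ lie in the window and $x+y\ge1$ throughout the core of round $6j$. Except with probability $4\eta$, the following implication holds. If at least $k/2$ of the cycles $j,\dots,j+k-1$ are not crowded, then all but $2\delta n$ workers are punctual and record a color of lane $j$ in cycle $j+k$.
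\end{lemma}
\begin{proof}
The conditioning leaves the data reads, the meetings with baseline molecules and the workers' coins unaffected.

\emph{The lane is created.} Split the core of round $6j$ into thirds. A punctual volunteer obtains a token if it makes $k$ consecutive reads of punctual workers in the first third, meets a baseline molecule in the second, and makes $k$ such reads again in the last. Since $k\le\theta/10$ and $k\delta=o(1)$, a punctual worker volunteers and does all this with probability at least $(\eta/k)\cdot\theta/(10n)$. These events are independent across workers. None occurs with probability at most $e^{-\eta\theta/(20k)}\le\eta$.

\emph{The lane is announced.} Say that lane $j$ is \emph{announced} in a cycle if at least $\delta n$ punctual workers enter the purge round with a flag of lane $j$. Let $N$ be the number of punctual workers that enter a given round with lane $j$ in $\reg{tok}$. We follow $N$ from its creation until the lane is announced or cycle $j+k-1$ ends.

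In a later sample round, each of these holders loses its token with probability at most $\eta/k$. In a purge round without an announcement, all but $2\delta n$ workers satisfy the holder's test throughout the core. There a holder loses its token with probability at most $3k\delta+e^{-\Omega(\theta)}=o(1/k)$. Other rounds cause no losses. By Markov's inequality and a union bound, no round removes more than half of the holders, except with probability $2\eta+o(1)$.

In the core of a grow round, the holders multiply at rate at least $1/2$ each, as long as fewer than $n/4$ punctual workers have tokens. Until then they dominate a Yule process of rate $1/2$. After time $\theta/2$, each family in that process is geometric with mean $e^{\theta/4}$, so it is smaller than $2e^{\theta/8}$ with probability at most $2e^{-\theta/8}$. At least half of the families reach that size, except with probability $4e^{-\theta/8}=o(1/k)$. So with probability $1-o(1)$, every cycle that is not crowded multiplies $N$ by at least $e^{\theta/8}$ in its grow round.

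If $k/2$ cycles were not crowded and the lane were never announced, we would end with $N\ge4^{-k}e^{k\theta/16}>n$. This is impossible.

\emph{The lane is delivered.} The coins that update $\reg{arch}$ have no effect on $\reg{tok}$ or $\reg{flag}$. Each worker in the first announcement archives its flag, and keeps it until delivery, independently with probability at least $\frac1k(1-\frac1k)^k\ge\frac1{4k}$. With probability $1-o(1)$, at least $\delta n/(8k)$ punctual workers therefore start the deliver round of cycle $j+k$ with lane $j$ in $\reg{out}$.

Let $p\ge(1-\delta)n$ be the number of punctual workers. When $i$ of them have a nonempty $\reg{out}$ during the core, another acquires one at rate at least $i(p-i)/n$. The time to reach $p-\delta n$ is thus dominated by a sum of independent exponentials with mean at most $(1+o(1))\ln(8k/\delta^2)\le\theta/10$ and variance $o(1)$. It fits in the core with probability $1-o(1)$.
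\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:base}]
Suppose $x\ge\max(2y,1)$ throughout $[t-\tau,t)$; the other case is symmetric. Under a regular clock, at time $t+D=t^*+6k\theta$ every punctual worker is in a round $r_0+i$ with $|i-7k|\le4$. Sampling lanes are due for delivery every $60$ rounds. So the last $w$ lanes due at any punctual worker belong to a set of at most $w+1$ lanes determined by the clock.

A lane is sampled $6k+5$ rounds before its delivery. The sample rounds of these lanes are therefore $r_0+i'$ with $k-60w-9\le i'\le k-2$. By regularity, their intervals in~\eqref{eq:fresh} lie inside $[t-\tau,t)$. By Lemmas~\ref{lem:room} and~\ref{lem:deliver}, except with probability $35\eta+4(w+1)\eta+2\delta\le\varepsilon/4$, a random worker holds the colors of $w$ distinct samples taken in $[t-\tau,t)$.

No rule looks at colors when deciding what to copy. Condition on the entire schedule and all coins, but not on the types of the baseline molecules met. This determines which samples the worker holds. Their colors remain independent, and each is $X$ with probability at least $2/3$. Their majority is wrong with probability at most $\varepsilon/4$.
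\end{proof}

\section{Extension: Arbitrary Initial Configurations}\label{sec:self}

We let leaders appear and resign at low rates, and use level counters to reset the population between two leaders. Each worker gets a leader bit and a \emph{level} in $\{0,\dots,\ell,\infty\}$, where $\ell=\lceil200L\rceil$. Leaders have level $0$. On a clock read, a non-leader sets its level to one more than the smaller of the two levels, or to $\infty$ if that exceeds $\ell$.

A worker at level $\infty$ is \emph{asleep}: all its other fields are reset to the initial values of a non-leader. A sleeping worker becomes a leader, at the start of round $0$, at rate $1/(nL^5)$. A leader drops its leader bit at rate $L^{-6}$. These fields multiply the number of states by $O(L)$.

\begin{lemma}\label{lem:levels}
From any configuration, with probability $1-o(1)$ the following hold until time $L^9$.
\begin{enumerate}
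\item While a leader is in office, every worker reached by the flood started when it took office is awake. After time $20L$ in office, this includes everyone.
\item If there has been no leader for time $600L$, everyone is asleep.
\end{enumerate}
\end{lemma}
\begin{proof}
Trace a path backwards in time from a worker. At each clock read made by the current worker, the path either stays or moves to the worker read. Its \emph{length} is the number of reads it passes. The expected number of paths of duration $u$ and length $i$ from a given worker is $e^{-u}(2u)^i/i!$.

For $u\le21L$, the sum over $i>\ell$ is at most $\sum_{i>\ell}(2eu/i)^i\le n^{-10}$. For $u\ge599L$, the sum over $i\le\ell$ is at most $4^\ell e^{-u/2}\le n^{-10}$. Take a union bound over workers and integer endpoints. Then all paths of duration at most $20L$ have length at most $\ell$, and all paths of duration at least $600L$ are longer than $\ell$.

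A path of length $i\le\ell$ to a leader forces a level of at most $i$. As all floods finish within time $20L$, a worker as in the first claim has a path to the leader of duration at most $20L$. This proves the first claim. During a period without leaders, a finite level can be traced back through the whole period along a path of length at most $\ell$. This proves the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $t\ge L^8$. By the Markov property we may start at time $t-L^8$, so assume $t=L^8$. We generate new leaders by a Poisson process of \emph{attempts} of rate $L^{-5}$. An attempt picks a uniformly random worker and an exponential \emph{term} of mean $L^6$. If the worker is asleep, it becomes a leader for that term. Let $e_0$ be the time at which the last initial leader resigns, or $0$ if there is none. With probability $1-o(1)$, $e_0\le2L^7$.

Call $0$, $e_0$, the times of attempts and the ends of their terms \emph{critical}. Before time $2L^8$ there are $O(L^3)$ critical times in expectation. Each is followed within time $600L$ by a new attempt with probability $O(L^{-4})$. So with probability $1-o(1)$ this never happens. Lemma~\ref{lem:levels} then shows that an attempt succeeds exactly when no leader is in office, and that every successful attempt finds everyone asleep.

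On these events, the periods of office are given by the rule ``accept an attempt if the office is vacant''. This rule depends only on $e_0$, the attempts and the terms. Under it, with probability $1-o(1)$ no period of office ends in $[t-L^{5.5},t+L^2]$, and some attempt occurs in $[t-L^{5.5},t-L^2]$. A single leader, elected from a sleeping population, is then in office throughout $[t-L^2,t+L^2]$.

Condition on $e_0$, the attempts and the terms, which are independent of the randomness used by the baseline algorithm. By Lemma~\ref{lem:levels}, no worker that has received this leader's clock falls asleep during its term. So, outside an event of probability $o(1)$, the execution from its election until $t+D$ is an execution of the baseline algorithm. The election precedes $t$ by a time between $L^2$ and $L^8$. Proposition~\ref{prop:base} bounds the error by $\varepsilon/2+o(1)\le\varepsilon$.
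\end{proof}

\section{Conclusion and Future Work}

When the baseline counts may vary over a polynomial range, the optimal dwell time for dynamic comparison with constant error is $\Theta(\sqrt{\log n})$, for every state budget between a fixed power of $\log n$ and $n^c$. The obstacle is that a strong input repeats the reactions of a weak one and hides them in its own noise.

We have not determined the exact number of states above the threshold. Theorem~\ref{th:lower} gives $\Omega((\log n/\tau)^2)$, while \alg{} uses a higher power of $\log n$. We also do not know whether polynomially many states suffice below the threshold, or whether the optimal dwell time can be reached in the presence of leaks. Finally, the lower bound does not apply when $x+y$ is held fixed, and the trade-off in that case remains open.

\appendix

\section{Proof of Lemma~\ref{lem:counts}}

Apply Chernoff bounds to the intervals with integer endpoints. With probability $1-n^{-\omega(1)}$, a Poisson process of rate $1$ then has between $\lambda/2-L^2$ and $2\lambda+L^2$ points in every subinterval of $[0,n^2]$ of length $\lambda$.

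Let $C_a(u,v)$ count the interactions during $(u,v]$ in which a worker in state $a$ takes part. Their rate is at most $3Z_a$. Each of the counting processes $P_a$ and $C_a$ is a Poisson process of rate $1$ run at its integrated rate, and the integrated rate is at most $3nL$. So with probability $1-o(1)$, for all $a,u,v$,
\[
P_a(u,v)\ge\tfrac12\int_u^vg_a-L^2,\qquad C_a(u,v)\le6\int_u^vZ_a+L^2 .
\]
Let $v-u\le1/24$, and let $Z^*$ be the maximum of $Z_a$ on $[u,v]$. For every $u'\in[u,v]$,
\[
Z_a(v)\ge Z_a(u')+P_a(u',v)-2C_a(u',v)\ge Z_a(u')+P_a(u',v)-\tfrac12Z^*-2L^2 .
\]
Choosing $u'$ where the maximum is attained gives $Z_a(v)\ge Z^*/2-2L^2$, which implies~\eqref{eq:half}. Choosing $u'=u$ and substituting this bound on $Z^*$ gives $2Z_a(v)\ge P_a(u,v)-4L^2$, which implies~\eqref{eq:prod}.\qed

\section{Proof of Lemma~\ref{lem:flood}}

The flood grows from size $i$ to size $i+1$ at rate $\lambda_i=i(n-i)/(n-1)\ge1$. By symmetry, $H=\sum_{i\le I}E_i$, where the $E_i$ are independent exponentials of rates $\lambda_i$, and $I$ is independent of them and uniform on $\{1,\dots,n-1\}$. We have
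\[
\E e^{\pm E_i/2}=\Big(1\mp\frac1{2\lambda_i}\Big)^{-1}\le\exp\Big(\pm\frac1{2\lambda_i}+\frac1{\lambda_i^2}\Big).
\]
Moreover, $\sum_i\lambda_i^{-2}=O(1)$ and $\sum_{i\le I}\lambda_i^{-1}=L+\ln\frac I{n-I}+O(1)$. Therefore
\[
\E e^{|H-L|/2}\le O(1)\cdot\E\bigg[\sqrt{\frac I{n-I}}+\sqrt{\frac{n-I}I}\bigg]=O(1),
\]
and Markov's inequality gives the claim.\qed

\end{document}
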